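# History Leakage: The Price of Unrolling Depth for User Interest Selection in CTR Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentiable wrapper scores a feature selector by training a predictor for $N$ gradient steps and measuring its loss on randomly held-out instances. In click-through rate (CTR) prediction, a held-out click reappears in the behavioral features of later training instances. We determine how far this can push the expected held-out loss below the Bayes loss. Our setting is a logistic predictor with $d$ trainable weights and $n$ pure-noise labels. The inner loop starts at the Bayes optimum and has learning rate at most $1.5/L$, where $L$ is the smoothness constant.

With one inner step, the worst-case leakage is exactly zero. For a fixed held-out fraction $\rho\le 1/5$, and $n,d$ above constants, it is $\Theta(\min\{n,d\log N\})$ for every $N\ge1$. Thus two steps can already make noise look predictable by a constant per instance. For fixed $d$ and $\rho\in(0,1)$, its supremum over $n$ is $(\rho(d-1)/2+o(1))\log N$. An attention-pooled click count together with a bias for each user attains this constant.

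## 1 Introduction

CTR models describe a user through earlier clicks, usually weighted by their relevance to the target item [2]. Cao, Xu, Yang and Huang [1] interpret this weighting as feature selection and train it as a wrapper [3]. Their Meta-Wrapper splits the instances at random in the ratio 80:20. It takes $N$ gradient steps on the in-bag part and judges the selector on the out-of-bag part, with the aim of resisting overfitting.

The $N$ steps stand in for an exact inner minimization, and the main experiments of [1] use $N=1$. A natural way to improve the method is therefore to unroll further.

However, the two parts are not independent. A click that is withheld as a label still enters the history of every later instance of the same user. Each feature uses only the past, yet the inner loop may recover the labels on which it is about to be tested. We study this effect on labels that are pure noise, where any expected improvement over the Bayes loss is spurious.

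This paper makes three contributions.

- **A threshold at depth two.** One inner step has no leakage in any dimension. At the 80:20 split, two steps with learning rate $1.5/L$ have worst-case leakage of order $\min\{n,d\}$, once $n$ and $d$ exceed constants.
- **Matching bounds at every depth.** In the same range, the worst case is $\Theta(\min\{n,d\log N\})$. For fixed $d$ and unrestricted $n$, we also find the exact coefficient of $\log N$.
- **An example using attention pooling.** With independent users, bounded histories and a large constant depth, the wrapper prefers a selector that reads noise, and the resulting predictor has large test loss. At depth exponential in $n$, two weights suffice to drive the average out-of-bag loss to zero in probability.

## 2 Related Work

### 2.1 Wrappers and Unrolled Optimization

Analyses of truncated differentiation show that longer inner loops reduce the error in the hypergradient [4], [5]. Bao et al. [6] bound the overfitting caused by optimizing hyperparameters on an independent validation set. The effect studied here is different: it occurs for one fixed selector, before any outer optimization.

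### 2.2 Validation on Dependent Data

Dependence is a known obstacle to cross-validation [7], and temporal leakage has been documented in recommender benchmarks [8]. Bergmeir, Hyndman and Koo [9] justify random folds asymptotically for stationary autoregressions with uncorrelated errors. Lusompa [10] points out that a finite-sample bias remains under martingale-type errors. Li [11] studies trade-offs between training size, test coverage and temporal causality. Our pooling example is a dynamic panel with individual intercepts, a model whose estimation bias goes back to Nickell [12]. To our knowledge, earlier work gives neither the worst-case size of the leakage nor its dependence on training time.

### 2.3 Adaptive Covariates

Covariates that depend on past noise can inflate the *in-sample* fit [13], [14]. Chen et al. [15] show that this inflation can be linear in $n$ already for $d=2$. Those results fit the parameter to the labels on which it is scored. Our lower bounds must work when these labels are withheld, the features cannot see the split, and the parameter comes from $N$ gradient steps.

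We borrow several devices. Choosing new covariates so as to cancel a cross term appears in [15]. Bisection is the classical hard sequence for thresholds [16], and related sequences give lower bounds for online logistic regression [17]. Our upper bounds use code-length arguments in the style of [18] and the dyadic bound for triangular truncation [19].

## 3 Problem Statement

### 3.1 Behavioral Features

The labels $y_1,\dots,y_n$ are independent and uniform on $\{-1,1\}$, where $1$ means a click. A fixed selector produces features $x_t\in\mathbb R^d$, each a function of $y_1,\dots,y_{t-1}$. We call such a sequence a *stream*.

Each index belongs to the out-of-bag set $O$ with probability $\rho\in(0,1)$, and otherwise to the in-bag set $I$. These choices are independent of each other and of the labels.

The predictor has logit $2\langle\theta,x\rangle$. Its cross-entropy at margin $z=y\langle\theta,x\rangle$ is $\ell(z)=\log(1+e^{-2z})$. The Bayes loss is $\log2$, attained at $\theta=0$. For a set $J$ of instances, define the *gain* over the Bayes predictor by

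$$
\begin{aligned}
\Gamma_J(\theta)&=\sum_{t\in J}\big[\log2-\ell(y_t\langle\theta,x_t\rangle)\big]\\
&=\sum_{t\in J}\big[y_t\langle\theta,x_t\rangle-\log\cosh\langle\theta,x_t\rangle\big]
=\sum_{t\in J}\log\big(1+y_t\tanh\langle\theta,x_t\rangle\big).
\end{aligned}\tag{1}
$$

### 3.2 The Wrapping Operator

The inner loop is gradient descent on the summed in-bag loss:

$$
\theta^{(0)}=0,\qquad \theta^{(j+1)}=\theta^{(j)}+\nabla\Gamma_I(\theta^{(j)}).\tag{2}
$$

A learning rate $\beta$ is absorbed by replacing $x_t$ with $\sqrt\beta\,x_t$.

**Assumption 1.** For every label sequence, $\sum_t x_tx_t^\top\preceq\frac32\,\mathrm{Id}$.

In the original units this says $\beta\le1.5/L$, where $L$ is the smoothness constant of the total loss. It lies inside the usual stability range $\beta<2/L$.

At $\theta^{(0)}=0$, the in-bag term of the Meta-Wrapper objective is the same for all selectors. The objective therefore ranks them by $\Gamma_O(\theta^{(N)})$. We define the worst-case **leakage** as

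$$
\Lambda_\rho(n,d,N)=\sup\ \mathbb E\,\Gamma_O(\theta^{(N)}),
$$

where the supremum is over streams satisfying Assumption 1. Padding with zeros shows that $\Lambda_\rho$ is nonnegative and nondecreasing in $n$ and $d$.

## 4 Motivation

We first recall why out-of-bag scoring normally works.

**Example 1 (Features That Ignore Clicks).** Suppose the features do not depend on the labels. Given the split and the in-bag labels, $\theta^{(N)}$ is fixed and the remaining labels are fair coins. By (1), $\mathbb E\exp\Gamma_O(\theta^{(N)})=1$. Hence, at every depth, the expected gain is at most zero and $\mathbb P(\Gamma_O(\theta^{(N)})\ge s)\le e^{-s}$.

Attention over earlier clicks breaks this argument.

**Example 2 (Bisection Selector).** There are $m$ users. Each starts with one clicked item $v_0$ and is then shown $v_1,\dots,v_T$, where $T=k+P$. Write $y_{ij}$ for the label of user $i$ on $v_j$, and put $j'=\min\{j,k+1\}$.

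For target $v_j$, the selector gives score $2^{-j'}$ to $v_0$, score $2^{-l}$ to $v_l$ for $1\le l<j'$, and zero to other items. Weighted sum pooling of the clicked items, each with scalar embedding $1$, gives

$$
q_{ij}=2^{-j'}+\sum_{1\le l<j'}2^{-l}\,\mathbf 1[y_{il}=1].
$$

The predictor has one weight for this value and one bias per user. Thus $d=m+1$ and $n=mT$. For $N\ge4Tk^24^k$, we set

$$
x_{ij}=\alpha\Big(e_i-\frac{q_{ij}}{\sqrt m}\,e_0\Big),\qquad \alpha^2=\frac{2k^24^k}{N}.\tag{3}
$$

Call an instance a *search instance* if $j\le k$, and an *anchor* otherwise. All anchors of user $i$ share the value $w_i=q_{i,k+1}\in(0,1)$. The search instances perform a binary search for $w_i$. Summing the geometric series gives

$$
D_{ij}:=y_{ij}(w_i-q_{ij})\in[2^{-k-1},1]\qquad(j\le k).\tag{4}
$$

The labels of the in-bag anchors are roughly balanced, so training places the user's decision boundary near $w_i$. By (4), that boundary also separates the user's *out-of-bag* search instances. The Appendix makes this precise.

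## 5 Main Results

All proofs are in the Appendix.

### 5.1 One Inner Step

**Theorem 1 (No Leakage at Depth One).** For all $\rho$, $d$ and $n\ge2$, the following hold.

1. $\Lambda_\rho(n,d,1)=0$.
2. Given $M$ fixed selectors satisfying Assumption 1, with probability at least $1-\delta$ all of them obey
$$\Gamma_O(\theta^{(1)})\le\lceil\log_2n\rceil\sqrt{2n\log(M/\delta)}.$$

The reason is that the one-step gain is bounded by the inner product of the in-bag and out-of-bag gradients. Up to sign, this is the implicit regularizer identified in [1]. It is a martingale in the time order of the instances, although the two gradients are dependent.

### 5.2 Arbitrary Depth

**Theorem 2 (Leakage at Every Depth).** For each $\rho\in(0,1)$ there are positive constants $c,n_0,d_0,N_0$, depending only on $\rho$, such that the following hold.

1. For all $n,d,N\ge1$, we have $\Lambda_\rho(n,d,N)\le\min\{n\log2,\ 7d\log N\}$.
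2. If $N\ge N_0$, $d\ge2$ and $n\ge n_0$, then $\Lambda_\rho(n,d,N)\ge c\min\{n,d\log N\}$.
3. If $\rho\le1/5$, $d\ge d_0$ and $n\ge n_0$, the same lower bound holds for every $N\ge1$.

In particular, at the split ratio of [1], Theorem 1 cannot be extended by even one step. When $d$ is proportional to $n$, the worst-case leakage per instance jumps from zero to a constant at $N=2$.

**Remark 1 (Learning Rate).** For $N=2$ and $\rho=1/5$, our construction uses the full rate $1.5/L$. Under the tighter cap $1/L$, Lemma 3 with $\lambda=1-\rho$ still gives positive leakage at $N=2$ for sufficiently small $\rho$. Example 2 always respects the cap $1/L$.

### 5.3 The Exact Constant

**Theorem 3 (Sharp Asymptotics).** For fixed $d\ge1$ and $\rho\in(0,1)$, as $N\to\infty$,

$$
\sup_n\Lambda_\rho(n,d,N)=\frac{\rho(d-1)}2\log N+O\big(\sqrt{\log N\,\log\log N}\big).
$$

For comparison, train on all $n$ instances and score on those same instances. The proof shows that the expected gain is then at most $(\frac{d-1}2+o(1))\log N$. Theorem 3 says that the out-of-bag set can collect its full share $\rho$ of this bound. To leading order, holding instances out does not reduce the worst-case optimism per instance.

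### 5.4 Consequences for Attention Pooling

The *empty selector* is (3) with every $q_{ij}$ replaced by $0$. The *test loss* is the expected cross-entropy when a uniformly random user is shown a uniformly random item among $v_1,\dots,v_k$ again, with a fresh label.

**Theorem 4 (Selection of Noise).** Fix $\rho\in(0,1)$ and consider Example 2.

1. Let $P=\lceil48k/(1-\rho)^2\rceil$. Uniformly in $m$ and $N\ge4Tk^24^k$, the following hold together with probability $1-O(k^{-1/4})$:
   - the out-of-bag gain is at least $\rho mk/2=\Omega(n)$;
   - the wrapper prefers the bisection selector to the empty selector;
   - the test loss of $\theta^{(N)}$ is at least $\frac18\log k-1$.
2. Let $m=1$, so that $d=2$, and let $P=\lceil\sqrt k\rceil$ and $N\ge4Tk^24^k$. As $k\to\infty$, the average out-of-bag loss of $\theta^{(N)}$ tends to $0$ in probability.

In Statement (1), we may fix a large $k$ and let the number of users grow. The history length and the depth then remain constant.

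## 6 Conclusion

With behavioral features and a random instance-level split, unrolling depth has a statistical price. In our model this price is zero at depth one. For $\rho\le1/5$ and $n,d$ above constants, it has order $\min\{n,d\log N\}$ at every depth. This gives a reason for the choice $N=1$ in [1] that does not depend on running time.

The results are worst-case statements for a linear trainable predictor, pure-noise labels and a full-batch inner loop started at the Bayes optimum. They do not measure leakage on the benchmarks of [1]. The constants in Theorem 2 are not optimized, and we have not determined the smallest leaking depth for every $\rho>1/5$.

## Appendix: Proofs

We establish five lemmas and then deduce the theorems. Write $G_J=\nabla\Gamma_J(0)=\sum_{t\in J}y_tx_t$. By (1) and Assumption 1,

$$
\Gamma_J(0)=0,\qquad -\tfrac32\,\mathrm{Id}\preceq\nabla^2\Gamma_J\preceq0.\tag{5}
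$$

For fixed $u$ and $J\in\{I,O\}$, condition on the split and integrate the labels from last to first. This gives

$$
\mathbb E\,e^{\Gamma_J(u)}=1.\tag{6}
$$

Let $[v]\in\mathbb Z^d$ be obtained by rounding each coordinate of $v$ to an adjacent integer, randomly and without bias. Then $\mathbb E\|[v]-v\|^2\le d/4$. By (5), for any bounded random vector $v$,

$$
\mathbb E\,\Gamma_J([v])\ge\mathbb E\,\Gamma_J(v)-3d/16.\tag{7}
$$

**Lemma 1.** Let $(Z_u)$ be a countable family with $\mathbb Ee^{Z_u}\le1$, and let $\pi_u>0$ satisfy $\sum_u\pi_u\le1$. Every random index $U$ with finite range satisfies $\mathbb EZ_U\le\mathbb E\log(1/\pi_U)$.

*Proof.* By Jensen's inequality, $\mathbb E\log(\pi_Ue^{Z_U})\le\log\mathbb E\sum_u\pi_ue^{Z_u}\le0$. ∎

**Lemma 2.** Put $\theta=\theta^{(N)}$ and $g_j=\nabla\Gamma_I(\theta^{(j)})$. The norms $\|g_j\|$ are nonincreasing, and

$$
\|\theta\|^2\le4N\,\Gamma_I(\theta),\qquad\|g_N\|^2\le4\Gamma_I(\theta)/N.\tag{8}
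$$

Moreover, $\mathbb E(\Gamma_J(\theta))_+\le d\log(64N)$ for $J\in\{I,O\}$.

*Proof.* By (5), $g_{j+1}=(\mathrm{Id}-H)g_j$ for some $0\preceq H\preceq\frac32\mathrm{Id}$, so the norms do not increase. Also by (5), step $j$ increases $\Gamma_I$ by at least $\|g_j\|^2/4$. Thus $\sum_{j<N}\|g_j\|^2\le4\Gamma_I(\theta)$. Cauchy–Schwarz and monotonicity give (8).

Let $v=\theta\,\mathbf 1[\Gamma_J(\theta)>0]$. Apply Lemma 1 with $Z_u=\Gamma_J(u)$, $U=[v]$ and

$$
\pi_u=e^{-\|u\|^2/(8N)}\big(1+\sqrt{8\pi N}\big)^{-d}\qquad(u\in\mathbb Z^d).
$$

Using (6)–(8) and $e^{7/32}(1+\sqrt{8\pi})<8$, we obtain

$$
\begin{aligned}
\mathbb E(\Gamma_J(\theta))_+&\le\frac{3d}{16}+\frac{\mathbb E\|\theta\|^2+d/4}{8N}+d\log\big(1+\sqrt{8\pi N}\big)\\
&\le\tfrac12\,\mathbb E\,\Gamma_I(\theta)+\tfrac d2\log(64N).
\end{aligned}
$$

Take $J=I$ first, and substitute the result into the case $J=O$. ∎

The next lemma handles small depths.

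**Lemma 3.** For every $N\ge1$ and $0<\lambda\le\frac32(1-\rho)$, with $f=1-(1-\lambda)^N$,

$$
\liminf_{d\to\infty}\ \sup_n\frac{\Lambda_\rho(n,d,N)}{\rho d}\ \ge\ \Phi_N(\lambda):=\sum_{i=1}^{2N}\frac{1-(1-\lambda)^i}{2i}-f-\frac{\rho f^2}{2(1-\rho)}.
$$

*Proof.* **Construction.** Fix integers $p\le d$ and $R$, and put $\delta=\lambda/((1-\rho)p)$. The stream has $p$ stages, starting from $V_1=\mathbb R^d$.

In stage $j$, take an orthonormal basis of $V_j$ and present each basis vector $R$ times, scaled by $\sqrt{\delta/R}$. Let $b_j\in V_j$ be the sum of $y_tx_t$ over this stage. Choose $V_{j+1}$ to be a hyperplane of $V_j$ orthogonal to $b_j$. All choices follow fixed rules and use only earlier labels.

Let $\Pi_j$ be the projection onto $V_j$. Then

$$
A:=\sum_tx_tx_t^\top=\delta\sum_{j\le p}\Pi_j,\qquad \delta\,\mathrm{Id}\preceq A\preceq\tfrac32\,\mathrm{Id}.
$$

The eigenvalues of $A$ are $\delta,\dots,(p-1)\delta$, once each, and $p\delta$ with multiplicity $d-p+1$. The vectors $b_j$ are mutually orthogonal, and

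$$
Ab_j=j\delta\,b_j,\qquad\mathbb E\|b_j\|^2=\delta(d-j+1).\tag{9}
$$

**The limit $R\to\infty$.** Keep $d,p,N$ fixed. Here $o(1)$ denotes convergence to zero in every finite moment. We use three facts.

- By Azuma's inequality, $G_I$ and $G_O$ have all moments bounded uniformly in $R$. So does $\theta^{(j)}$ for $j\le N$, because $\|\theta^{(j)}\|\le j\|G_I\|$ by Lemma 2.
- Given the labels, $\sum_{t\in I}x_tx_t^\top-(1-\rho)A$ is a sum of $O(R)$ independent centered matrices of norm $O(1/R)$. It is bounded and tends to zero in mean square, so it is $o(1)$.
- We have $|\tanh z-z|\le|z|^3$, $|\log\cosh z-z^2/2|\le z^4$ and $\sum_t\|x_t\|^4=O(1/R)$.

Consequently (2) becomes $\theta^{(j+1)}=\theta^{(j)}+G_I-(1-\rho)A\theta^{(j)}+o(1)$. With $F=\mathrm{Id}-(\mathrm{Id}-(1-\rho)A)^N$ and $\theta=\theta^{(N)}$, this yields

$$
\theta=\frac{FA^{-1}G_I}{1-\rho}+o(1),\qquad\Gamma_O(\theta)=\langle G_O,\theta\rangle-\frac\rho2\theta^\top A\theta+o(1).
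$$

Put $b=\sum_jb_j$. Averaging over the split gives

$$
\begin{aligned}
\mathbb E[G_IG_O^\top\mid y]&=\rho(1-\rho)(bb^\top-A),\\
\mathbb E[G_IG_I^\top\mid y]&=(1-\rho)^2bb^\top+\rho(1-\rho)A.
\end{aligned}
$$

Hence, up to an error that vanishes as $R\to\infty$,

$$
\frac{\mathbb E\,\Gamma_O(\theta)}\rho=\mathbb E\big[b^\top(F-\tfrac12F^2)A^{-1}b\big]-\operatorname{tr}F-\frac{\rho\operatorname{tr}F^2}{2(1-\rho)}.
$$

**Evaluation.** By (9), the first term equals

$$
\sum_{j=1}^p(d-j+1)\,\frac{1-(1-\lambda j/p)^{2N}}{2j}.
$$

Divide by $d$ and let $d\to\infty$. The normalized traces tend to $f$ and $f^2$. Finally let $p\to\infty$. The remaining sum is a Riemann sum for

$$
\int_0^\lambda\frac{1-(1-s)^{2N}}{2s}\,ds=\sum_{i=1}^{2N}\frac{1-(1-\lambda)^i}{2i}.\qquad∎
$$

We now analyze Example 2. In Lemmas 4 and 5, implied constants depend only on $\rho$. Write $\theta=\theta^{(N)}$ and

$$
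a=\alpha\theta_0/\sqrt m,\qquad h_i=\alpha\theta_i-aw_i.
$$

A search instance has margin $aD_{ij}+y_{ij}h_i$, and an anchor has margin $y_{ij}h_i$. Let $S$ be the total loss on all $mk$ search instances, and $S_I$ its in-bag part.

Let $P_i$ be the number of in-bag anchors of user $i$, and $Z_i$ the sum of their labels. Call user $i$ *good* if $P_i\ge(1-\rho)P/2$ and $|Z_i|\le P_i/2$, and *bad* otherwise. Hoeffding's inequality, applied to $P_i$ and then to $Z_i$ given $P_i$, shows that

$$
\mathbb P(i\text{ is bad})\le3e^{-(1-\rho)^2P/16}.\tag{10}
$$

Define

$$
X=m+\sum_{i\text{ good}}\frac{2Z_i^2}{P_i}+P\sum_{i\text{ bad}}|h_i|.\tag{11}
$$

The middle sum has expectation at most $2m$, since $\mathbb E[Z_i^2\mid P_i]=P_i$.

**Lemma 4.** Example 2 satisfies $\sum x_{ij}x_{ij}^\top\preceq\mathrm{Id}$. There is a random variable $W\ge0$ with $\mathbb EW\le m\sqrt k$ such that, for every outcome,

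$$
\sum_ih_i^2\le16mTk^24^k,\qquad\sum_i|h_i|=O\Big(\frac X{\sqrt P}\Big),\qquad S=O\Big(X+\frac{kX}{\sqrt P}+W\Big).
$$

*Proof.* For any $v$, we have $\sum\langle v,x_{ij}\rangle^2\le2\alpha^2T\|v\|^2\le\|v\|^2$. Also $\sum h_i^2\le2\alpha^2\|\theta\|^2$. Together with (8) and $\Gamma_I\le mT$, this proves the first bound.

**Comparison with a separator.** The in-bag loss $\mathcal L$ is convex with a $1$-Lipschitz gradient. For every $u$, each step therefore satisfies

$$
\mathcal L(\theta^{(j+1)})-\mathcal L(u)\le\tfrac12\big(\|\theta^{(j)}-u\|^2-\|\theta^{(j+1)}-u\|^2\big).
$$

Summing, and using that the loss does not increase, gives $\mathcal L(\theta)\le\mathcal L(u)+\|u\|^2/(2N)$.

Choose $u=(k2^k/\alpha)(\sqrt m,w_1,\dots,w_m)$, so that $\|u\|^2\le mN$. This vector has margin $0$ on anchors. By (4), it has margin at least $k/2$ on search instances, so its search loss is at most $mke^{-k}\le m/2$. Thus

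$$
S_I+\sum_i\big(P_i\log\cosh h_i-h_iZ_i\big)\le m.\tag{12}
$$

**The anchors control $h_i$.** For $|s|\le1$ and all $h$, maximizing over $h$ gives

$$
sh-\log\cosh h\le\tfrac{1+s}2\log(1+s)+\tfrac{1-s}2\log(1-s)\le s^2.\tag{13}
$$

For good users, $s=2Z_i/P_i$ gives $h_iZ_i\le\frac12P_i\log\cosh h_i+2Z_i^2/P_i$. For bad users, $h_iZ_i\le P|h_i|$. So (12) implies

$$
S_I+\frac{(1-\rho)P}4\sum_{i\text{ good}}\log\cosh h_i\le X.\tag{14}
$$

Taking $s=\pm P^{-1/2}$ in (13) gives $|h|\le\sqrt P\log\cosh h+P^{-1/2}$. Apply this to the good users and use (11) for the bad users. This proves the second bound.

**From in-bag to all search instances.** Every gradient step is a nonnegative combination of the vectors $y_{ij}x_{ij}$, and each of these has nonnegative inner product with $u$. Hence $\langle\theta,u\rangle\ge0$, that is,

$$
a\Big(m+\sum_iw_i^2\Big)+\sum_iw_ih_i\ge0.
$$

It follows that $m(-a)_+\le\sum_i|h_i|$. Define $S^\circ$ and $S_I^\circ$ as $S$ and $S_I$, with each margin replaced by $a_+D_{ij}$. Since $|\ell'|\le2$, both $|S-S^\circ|$ and $|S_I-S_I^\circ|$ are at most $4k\sum_i|h_i|$.

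Order the search instances of user $i$ by increasing $D_{ij}$. This order depends only on the labels. Whatever the value of $a$, the numbers $\ell(a_+D_{ij})$ lie in $[0,1]$ and are nonincreasing along it.

Let $W_i$ be the largest absolute partial sum of the variables $1-\rho-\mathbf 1[(i,j)\in I]$ in this order. Doob's inequality gives $\mathbb EW_i\le2\sqrt{k\rho(1-\rho)}\le\sqrt k$. With $W=\sum_iW_i$, summation by parts gives $(1-\rho)S^\circ\le S_I^\circ+W$. Therefore

$$
(1-\rho)S\le S_I+8k\sum_i|h_i|+W.
$$

Combining this with (14) and the second bound proves the third. ∎

**Lemma 5.** If $P=\lceil48k/(1-\rho)^2\rceil$, then

$$
\mathbb ES=O(m\sqrt k),\qquad\mathbb E\,\big|\Gamma_O(\theta)-\rho mk\log2\big|=O(m\sqrt k).
$$

*Proof.* By (10), Lemma 4 and Cauchy–Schwarz,

$$
\mathbb E\,P\sum_{i\text{ bad}}|h_i|\le P\sqrt{3me^{-3k}}\,\sqrt{16mTk^24^k}=O(m),
$$

because $2e^{-3/2}<1$. Hence $\mathbb EX=O(m)$. Lemma 4 now gives $\mathbb ES=O(m\sqrt k)$ and $\mathbb E\sum_i|h_i|=O(m/\sqrt k)$.

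Let $B$ be the number of out-of-bag search instances. Each anchor of user $i$ contributes at most $2|h_i|$ in absolute value to the gain. Thus

$$
|\Gamma_O(\theta)-B\log2|\le S+2P\sum_i|h_i|.
$$

Finally, $\mathbb E|B-\rho mk|\le\sqrt{mk}$. ∎

### Proof of Theorem 1

**Statement (1).** Since $\theta^{(1)}=G_I$ and $\log\cosh\ge0$,

$$
\Gamma_O(\theta^{(1)})\le\langle G_I,G_O\rangle=\sum_ty_tH_t,\qquad H_t=\sum_{s<t}K'_{ts}y_s.
$$

Here $K'_{ts}=\langle x_t,x_s\rangle$ if $s$ and $t$ are on opposite sides of the split, and $K'_{ts}=0$ otherwise. Given the split, $H_t$ depends only on $y_1,\dots,y_{t-1}$. The sum therefore has mean zero. This argument applies to every $n\ge1$.

**Statement (2).** Let $K=(\langle x_t,x_s\rangle)_{t,s}$, and let $E$ be diagonal with entries $1$ on $I$ and $-1$ on $O$. Then $K'=(K-EKE)/2$. Both $K$ and $EKE$ lie between $0$ and $\frac32\mathrm{Id}$, so $\|K'\|\le1$.

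Repeated halving of the index set partitions the strict lower triangle into $\lceil\log_2n\rceil$ levels. Each level consists of blocks with disjoint rows and disjoint columns, so it has norm at most $\|K'\|$. Hence

$$
\sum_tH_t^2\le V:=n\lceil\log_2n\rceil^2.
$$

For every $\eta>0$, the bound $\cosh z\le e^{z^2/2}$ gives $\mathbb E\exp(\eta\sum y_tH_t-\frac{\eta^2}2\sum H_t^2)\le1$. Taking $\eta=s/V$ yields $\mathbb P(\sum y_tH_t\ge s)\le e^{-s^2/(2V)}$. A union bound over the selectors finishes the proof. ∎

### Proof of Theorem 2

**Statement (1).** Each instance gains at most $\log2$. For $N=1$, use Theorem 1. For $N\ge2$, use Lemma 2 and $\log(64N)\le7\log N$.

**Statement (2).** Use Example 2 with $P$ as in Lemma 5, so that $T=T(k)=\Theta(k)$. That lemma gives a $k_0$ such that $\mathbb E\Gamma_O\ge\rho mk/2$ whenever $k\ge k_0$. Take $N_0=4T(k_0)k_0^24^{k_0}$ and $n_0\ge T(k_0)$.

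Let $k$ be the largest integer with $T(k)\le n$ and $4T(k)k^24^k\le N$. Then $k\ge k_0$ and $k=\Omega(\min\{n,\log N\})$. With $m=\min\{d-1,\lfloor n/T\rfloor\}$, we obtain $mk=\Omega(\min\{n,d\log N\})$.

**Statement (3).** The case $N=1$ is trivial, so only $2\le N<N_0$ remains. For $\rho\le1/5$, Lemma 3 allows every $\lambda\le6/5$, and $\rho/(2(1-\rho))\le1/8$. Direct evaluation gives

$$
\Phi_2(6/5)\ge1.1328-0.96-0.1152=0.0576,
$$

$$
\Phi_N(1)\ge\sum_{i=1}^6\frac1{2i}-\frac98=\frac1{10}\qquad(N\ge3).
$$

Each of these finitely many depths therefore has a finite stream with positive expected gain. Choose $d_0\ge2$ and enlarge $n_0$ so that they bound the dimensions and lengths of these streams.

Concatenate $\min\{\lfloor d/d_0\rfloor,\lfloor n/n_0\rfloor\}$ copies of the relevant stream in orthogonal subspaces, each using its own labels. Assumption 1 is preserved and (2) decouples, so the gains add. The total is $\Omega(\min\{n,d\})$. This suffices because $\log N\le\log N_0$. ∎

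### Proof of Theorem 3

Write $\tau=\log N$, with $N$ large. Implied constants depend only on $d$ and $\rho$.

**Lower bound.** The case $d=1$ is trivial. Otherwise apply Lemma 5 with $m=d-1$ and the largest $k$ such that $4Tk^24^k\le N$. Then $k\log2=\tau/2-O(\log\tau)$, so the expected gain is at least $\rho(d-1)\tau/2-O(\sqrt\tau)$.

**Upper bound.** Fix a stream and put $\theta=\theta^{(N)}$. Step 1 reduces $d$ to $d-1$. Steps 2 and 3 produce the factor $\rho$.

*Step 1: coarsen the radius.* Let $M=\lceil\tau\rceil$, and define

$$
\mathcal R=\{2^jr:\ j,r\in\mathbb Z,\ j\ge0,\ 0\le r\le2M\},\qquad\mathcal N=\{u\in\mathbb Z^d:\|u\|_\infty\in\mathcal R\}.
$$

Put $\kappa=1$ if $\|\theta\|_\infty\le2M$. Otherwise let $\kappa\le1$ be largest with $\kappa\|\theta\|_\infty\in\mathcal R$. In both cases $\kappa\ge1-1/M$ and $U:=[\kappa\theta]\in\mathcal N$.

By concavity, $\Gamma_J(\kappa\theta)\ge\kappa\Gamma_J(\theta)\ge\Gamma_J(\theta)-(\Gamma_J(\theta))_+/M$. Lemma 2 and (7) then give

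$$
\mathbb E\,\Gamma_J(U)\ge\mathbb E\,\Gamma_J(\theta)-O(1)\qquad(J=I,O).\tag{15}
$$

Let $\pi$ be the distribution on $\mathcal N$ proportional to $(1+\|u\|_\infty)^{-(d-1)-1/\tau}$. There are $O((1+r)^{d-1})$ lattice points with $\|u\|_\infty=r$. The normalizing constant is therefore $O(M\sum_j2^{-j/\tau})=O(\tau^2)$. By Jensen's inequality, every random $U'\in\mathcal N$ with $\mathbb E\|U'\|=O(\sqrt{N\tau})$ satisfies

$$
\mathbb E\log(1/\pi_{U'})\le\frac{d-1}2\,\tau+O(\log\tau).\tag{16}
$$

By Lemma 2, this applies to $U$. With (15) and Lemma 1, it bounds $\mathbb E\Gamma_I(\theta)$ by the right side of (16). The argument also works when all instances are in-bag, which justifies the comparison in Section 5.3.

*Step 2: replace $U$ by one of few candidates that do not depend on the split.* Partition $\mathbb R^d$ into half-open cubes of side $\sqrt N$, indexed by $\mathbb Z^d$. For each cube $Q$ meeting $\mathcal N$, let $u_Q$ maximize the total gain $\Gamma_I+\Gamma_O$ on $Q\cap\mathcal N$, with ties broken by a fixed rule. Each $u_Q$ depends only on the labels.

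Let $\hat Q$ be the cube containing $U$, and put $\bar U=u_{\hat Q}$. By maximality and then concavity,

$$
\begin{aligned}
\Gamma_O(U)&\le\Gamma_O(\bar U)+\Gamma_I(\bar U)-\Gamma_I(U)\\
&\le\Gamma_O(\bar U)+\Gamma_I(\theta)-\Gamma_I(U)+\|g_N\|\,\|\bar U-\theta\|.
\end{aligned}
$$

We have $\|\bar U-\theta\|\le2\sqrt{dN}+\|\theta\|/M$. By (8), the last term is at most $4\sqrt{d\,\Gamma_I(\theta)}+4\Gamma_I(\theta)/M$. Lemma 2 and (15) give

$$
\mathbb E\,\Gamma_O(\theta)\le\mathbb E\,\Gamma_O(\bar U)+O(\sqrt\tau).\tag{17}
$$

*Step 3: average over the split.* Let $0<\eta\le1/2$ and $\gamma=2^{1-\eta}-1$. We claim that

$$
\frac{(1+z)^\eta-1}\eta\le\frac{\log(1+\gamma z)}\gamma\qquad(-1<z\le1).\tag{18}
$$

The two sides agree at $0$. The derivative of the right side minus the left has the sign of $(1+z)^{1-\eta}-(1+\gamma z)$. This function is concave and vanishes at $0$ and $1$. It is thus nonpositive on $(-1,0]$ and nonnegative on $[0,1]$, which proves (18).

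Put $z_t(u)=y_t\tanh\langle u,x_t\rangle$ and $\tilde\Gamma(u)=\sum_{t=1}^n\log(1+\gamma z_t(u))$. Given the labels, $u_Q$ is fixed. By $1+x\le e^x$ and (18),

$$
\mathbb E\big[e^{\eta\Gamma_O(u_Q)}\mid y\big]=\prod_t\Big(1+\rho\big((1+z_t(u_Q))^\eta-1\big)\Big)\le\exp\Big(\frac{\rho\eta}\gamma\,\tilde\Gamma(u_Q)\Big).
$$

Apply Lemma 1 to $Z_Q=\eta\Gamma_O(u_Q)-(\rho\eta/\gamma)\tilde\Gamma(u_Q)$. Give the cube of index $\iota$ a weight proportional to $(1+\|\iota\|_\infty)^{-d-1}$. The index of $\hat Q$ has expected norm $O(\sqrt\tau)$, so

$$
\mathbb E\,\Gamma_O(\bar U)\le\frac\rho\gamma\,\mathbb E\,\tilde\Gamma(\bar U)+O\Big(\frac{\log\tau}\eta\Big).\tag{19}
$$

As in (6), $\mathbb Ee^{\tilde\Gamma(u)}=1$ for every fixed $u$. Also $\mathbb E\|\bar U\|=O(\sqrt{N\tau})$. Lemma 1 and (16) therefore give $\mathbb E\tilde\Gamma(\bar U)\le\frac{d-1}2\tau+O(\log\tau)$.

Since $1/\gamma=1+O(\eta)$, (17) and (19) yield

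$$
\mathbb E\,\Gamma_O(\theta)\le\frac{\rho(d-1)}2\,\tau+O\Big(\eta\tau+\frac{\log\tau}\eta+\sqrt\tau\Big).
$$

Choose $\eta=\sqrt{(\log\tau)/\tau}$. ∎

### Proof of Theorem 4

**Statement (1).** Since $\log2>1/2$, Lemma 5 and Markov's inequality show that, with probability $1-O(k^{-1/4})$,

$$
\Gamma_O(\theta)\ge\rho mk/2\qquad\text{and}\qquad S\le mk^{3/4}.
$$

By Example 1, the empty selector reaches gain $\rho mk/2$ with probability at most $e^{-\rho mk/2}$. This proves the first two claims.

Let $\bar z$ be the average margin on the search instances. Convexity gives $\ell(\bar z)\le k^{-1/4}$. Hence $e^{-2\bar z}\le2k^{-1/4}$, and $\bar z\ge\frac18\log k-1$.

Showing $v_j$ again to user $i$, for $j\le k$, reproduces the feature $x_{ij}$, because $v_l$ has score zero for $l\ge j$. If the original margin was $z$, the expected loss on a fresh label is $\log(2\cosh z)\ge z$. The test loss is therefore at least $\bar z$.

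**Statement (2).** By (10), the single user is good with probability tending to one. By (11), $X$ is then bounded in probability. Lemma 4 gives $S=O_{\mathbb P}(k^{3/4})$. The anchors have total loss at most $P(\log2+2|h_1|)=O_{\mathbb P}(\sqrt k)$. Since $|O|/k\to\rho$ in probability, the average out-of-bag loss is $O_{\mathbb P}(k^{-1/4})$. ∎
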